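Claude

*Autonomous unpublished manuscript*

Statistics

# On estimation and prediction from $\alpha_{1,\infty}$-mixing random fields: polynomial equivalence with local privacy under divergence bounds

*Estimation et prédiction pour des champs $\alpha_{1,\infty}$-mélangeants : équivalence polynomiale avec la confidentialité locale sous des bornes de divergence*

**Abstract.** We ask which problems solvable from independent data remain solvable from a stationary random field whose strong mixing coefficient $\alpha_{1,\infty}$ decays polynomially. For bounded losses and compact decision sets, the minimax risk decays polynomially if and only if it does so for independent data under local differential privacy. We prove this for estimation and prediction in convex models of finite Kullback–Leibler radius, and for estimation in models whose densities are bounded in $L^2$. For functionals of an arbitrary law on a finite set, we find the exponent linking the two sample sizes, up to factors polynomial in the independent sample size, the inverse accuracy and the logarithm of the size of the set. For linear predictors built on a bounded curve and its derivative, the risk function of a Lipschitz loss is uniformly estimable at a polynomial rate if and only if the loss extends analytically to a strip with bounded derivative.

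**Résumé.** Nous comparons les risques minimax sous $\alpha_{1,\infty}$-mélange polynomial et sous confidentialité différentielle locale. Sous les hypothèses ci-dessous, l'un décroît polynomialement si et seulement si l'autre le fait.

## Version française abrégée

Un champ stationnaire est observé sur $\{1,\dots,n\}^d$. On sait seulement que sa loi marginale appartient à un modèle $\mathcal P$ et que $\alpha_{1,\infty}(t)\le Ct^{-\theta}$. La perte est bornée et l'ensemble des décisions est compact.

**Corollaire 3.1.** *Supposons $\mathcal P$ convexe et de rayon de Kullback–Leibler fini ou, pour un problème d'estimation, à densités bornées dans $L^2$. Le risque minimax spatial décroît polynomialement si et seulement s'il en est de même pour des données indépendantes soumises à la confidentialité différentielle locale.*

Le Théorème 3.2 précise la relation entre les tailles d'échantillon pour les fonctionnelles d'une loi quelconque sur un ensemble fini. Le Théorème 3.3 traite des prédicteurs fonctionnels linéaires avec dérivées.

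## 1. Introduction

Much of spatial functional statistics consists in carrying a result for independent data over to a mixing field. Bouka, Dabo-Niang and Nkiet [3] undertake this for the model of Mas and Pumo [14],
$$Y_{\mathbf i}=\langle\beta,X_{\mathbf i}\rangle_E+\langle\gamma,X'_{\mathbf i}\rangle_F+\epsilon_{\mathbf i},\qquad \mathbf i\in\mathbb Z^d,\tag{1}$$
with $F=L^2[0,1]$ and $E=H^1[0,1]$; see also [4]. They measure dependence by the coefficient $\alpha_{1,\infty}$ between one site and all remote sites, which comes from the central limit theory of fields [2,5]. This note studies which problems can be carried over in this way, by any method.

Under absolute regularity, coupling transfers procedures for independent data [19]. Strong mixing gives no such coupling in infinite dimension [6]. The available results give sufficient conditions for particular methods or function classes (see, e.g., [17,20]), and we know of no characterization.

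The answer comes from local differential privacy, where each observation is seen only through a randomized message [9]. This setting is polynomially equivalent to Kearns's statistical queries [12,13]. Feldman [10] characterized the latter through quantities such as
$$\kappa(Q)=\sup_B\mathbb E\,|Q(B)-\mathbb EQ(B)|,\tag{2}$$
where $Q$ is a random probability law. Now $\kappa(Q)$ is also twice the strong mixing coefficient between $Q$ and one draw from $Q$. When it is small, a mixing field may follow $Q$, instead of its marginal law, on the whole sampling region. We show that, under divergence bounds on the model and up to polynomial factors, this is the only obstacle.

Section 2 defines the problems and their risks. Section 3 states the equivalence, a sharper form on finite sets, and a result on the predictors of model (1). Section 4 contains the proofs.

## 2. Estimation and prediction

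Let $\mathcal P$ be a set of laws on a standard Borel space $\mathcal Z$, for example $E\times\mathbb R$. Let $(\mathcal D,\rho)$ be a compact metric space of decisions, with $\rho\le1$. Write $Pf=\int f\,dP$. We consider two kinds of loss.

- **Estimation:** $L(P,\delta)=\rho(\delta,T(P))$, where $T:\mathcal P\to\mathcal D$ is measurable.
- **Prediction:** $L(P,\delta)=Pf_\delta-V(P)$, where $V(P)=\min_\delta Pf_\delta$, and the error $f_\delta(z)\in[0,1]$ is measurable in $z$ and continuous in $\delta$.

Rules may be randomized and take their values in $\mathcal D$.

Give $\mathbb Z^d$, $d\ge1$, the maximum norm. For a field $(Z_{\mathbf i})$, let $\alpha_{r,\infty}(t)$ be the supremum of $|\mathbb P(B\cap B')-\mathbb P(B)\mathbb P(B')|$, where $B$ depends on at most $r$ sites and $B'$ on the sites at distance at least $t$ from them. Fix a nonincreasing function $A:\mathbb N\to(0,1]$ with $A(0)=1$. Let $\mathcal M_r(P)$ be the set of strictly stationary fields with marginal law $P$ and $\alpha_{r,\infty}\le A$. We observe the field on $\mathcal I_n=\{1,\dots,n\}^d$, and put
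$$N=n^d,\qquad a_n=A(4dn),\qquad v_n=N^{-1}\sum_{\|\mathbf i\|<n}A(\|\mathbf i\|).$$

A *private protocol* acts on independent draws $Z_1,\dots,Z_m$ from $P$. It starts from a random seed $W_0$ independent of the data. The message $W_t$, valued in a standard Borel space, is drawn from a kernel $\Lambda_t(\cdot\mid Z_t,W_0,\dots,W_{t-1})$ such that changing $Z_t$ multiplies the probability of any event by at most $3$. The decision is a function of the transcript $(W_0,\dots,W_m)$, whose law is denoted by $\Pi_P$. This is sequentially interactive local privacy at level $\log3$.

We define three minimax values of $\mathbb EL(P,\hat\delta)$ over $P\in\mathcal P$:

- $R^{\rm ind}(k)$, for $k$ independent observations;
- $R^{\rm pr}(m)$, for private protocols with $m$ observations;
- $R^{\rm sp}_r(n)$, for rules based on $(Z_{\mathbf i})_{\mathbf i\in\mathcal I_n}$, the supremum also running over $\mathcal M_r(P)$.

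Clearly $R^{\rm ind}(N)\le R_r^{\rm sp}(n)\le R_1^{\rm sp}(n)$. A *finite prior* is a random element $\mathbf P$ of $\mathcal P$ with finitely many values.

## 3. Assumptions and results

We use one or the other of the following conditions, in which $\nu$ is some probability law.

**Assumption 3.1.** $\mathcal P$ is convex and $\mathrm{KL}(P\|\nu)\le K<\infty$ for all $P\in\mathcal P$.

**Assumption 3.2.** Every $P\in\mathcal P$ has a density with $\int(dP/d\nu)^2d\nu\le M<\infty$.

Assumption 3.1 holds for all laws on a finite set, with $K=\log|\mathcal Z|$. Assumption 3.2 holds for regressions $Y=h(X,X')+\epsilon$ with $|h|\le1$ and standard Gaussian noise independent of $X$, provided the possible laws of $X$ satisfy it. No linearity or finite dimension is needed.

**Theorem 3.1.** *Let $n,m,k,j,r$ be positive integers.*

(i) *For every estimation or prediction problem,*
$$R_1^{\rm sp}(n)\le R^{\rm pr}(m)+16\sqrt{mv_n}.$$

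(ii) *For estimation under Assumption 3.1,*
$$R^{\rm pr}(m)\le3R_1^{\rm sp}(n)+\frac K{ma_n^4}.$$

(iii) *For prediction under Assumption 3.1,*
$$R^{\rm pr}(m)\le7jR_1^{\rm sp}(n)+R^{\rm ind}(k)+k2^{-j}+\frac K{ma_n^4}.$$

(iv) *For estimation under Assumption 3.2,*
$$R^{\rm pr}(m)\le4R_r^{\rm sp}(n)+\frac{19r^2\sqrt M}{a_n\,m^{1/(48r)}}.$$

**Corollary 3.1.** *In each of the settings* (ii)–(iv), *the following are equivalent, where $c,C>0$ may change from line to line:*

(a) *$R_1^{\rm sp}(n)=O(n^{-c})$ when $A(t)\asymp t^{-\theta}$, for some $\theta>0$;*

(b) *the same holds for every $\theta>0$, with $c$ depending on $\theta$;*

(c) *$R^{\rm pr}(m)=O(m^{-c})$;*

(d) *$\min_\delta\mathbb EL(\mathbf P,\delta)\le C\kappa(\mathbf P)^c$ for every finite prior.*

*Moreover, for any $A$ tending to zero, $R_1^{\rm sp}(n)\to0$ if and only if $R^{\rm pr}(m)\to0$. In setting* (iv), *$R_1^{\rm sp}$ may be replaced throughout by $R_r^{\rm sp}$, for any fixed $r$.*

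The equivalence of (c) and (d) is essentially contained in [10,12]. What is new is their equivalence with (a) and (b). In these settings, lower bounds for private protocols or statistical queries therefore yield lower bounds for all spatial procedures. Taking $r=2$ and $\theta>d$ covers the mixing conditions of [2].

By Lemma 4.1, (d) holds when $T(P)$ is a Hölder function of the mean of a bounded Hilbert-valued variable, such as the covariance operators of [3]. It can fail for problems that are easy with independent data. Take the densities $1\pm\chi_j/\log j$, $j\ge3$, with $\chi_j$ centered, orthonormal and $\pm1$-valued, and estimate them in $L^2(\nu)$. Their $\varepsilon$-entropy is $O(1/\varepsilon)$. Yet the uniform prior on signs and on $J\le j<2J$ has $\min_\delta\mathbb EL\asymp1/\log J$, while $\kappa\le J^{-1/2}$ by Bessel's inequality.

The rule behind (i) also predicts at non-visited sites, however close they are to the sample.

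**Corollary 3.2.** *In a prediction problem, a private protocol with $m$ observations and maximal risk $\varepsilon$ yields a spatial rule such that, for every $P\in\mathcal P$, every field in $\mathcal M_1(P)$ and every $\mathbf j\in\mathbb Z^d$,*
$$\mathbb Ef_{\hat\delta}(Z_{\mathbf j})-V(P)\le\varepsilon+16\sqrt{mv_n}.$$

The exponents in Theorem 3.1 are not claimed to be optimal. For digitized data there is a sharper relation.

**Theorem 3.2.** *Consider an estimation problem in which $\mathcal Z$ is finite and $\mathcal P$ consists of all laws. Put $K=\log|\mathcal Z|$. For positive integers $n,m,k,s,\ell$,*
$$R^{\rm pr}(m)\le3R_1^{\rm sp}(n)+2R^{\rm ind}(k)+\frac k2\sqrt{\frac Ks}+\frac{4sK}{ma_n^2},\tag{3}$$
*and, if $\lceil n/\ell\rceil^d\ge s+k$,*
$$R_1^{\rm sp}(n)\le2R^{\rm pr}(m)+R^{\rm ind}(k)+\frac k2\sqrt{\frac Ks}+32\sqrt m\,A(\ell).\tag{4}$$

Let $k(\varepsilon)$, $m(\varepsilon)$ and $N(\varepsilon)$ be the least independent, private and spatial sample sizes with risk at most $\varepsilon$. For $A(t)\asymp t^{-\theta}$, the choice $s=\lceil k(\varepsilon)^2K/\varepsilon^2\rceil$ gives
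$$m(7\varepsilon)^{d/(2\theta)}\le H\,N(\varepsilon),\qquad N(5\varepsilon)\le H\,m(\varepsilon)^{d/(2\theta)},$$
with $H$ polynomial in $k(\varepsilon)$, $K$ and $1/\varepsilon$.

For example, estimate all Walsh coefficients of a law on $\{-1,1\}^b$ to a small fixed uniform accuracy. Then $k=O(b)$, and querying each coefficient separately gives $m=O(b2^b)$. Inequality (11) below, applied to the densities $1\pm\chi$ with $\chi$ a nontrivial character, gives $m\ge c2^b$. Hence $N=2^{bd/(2\theta)+O(\log b)}$.

**Remark 3.1.** Convexity cannot be dropped from (ii). Following an example of [10], let $P$ be uniform on an unknown line of $\mathbb F_q^2$, to be identified, so that $K=\log q$. A uniformly random line has $\kappa\le q^{-1/2}$, so private protocols need at least $cq$ observations by (11). However, two distinct observations determine the line. Lemma 4.1, applied to the canonical embedding in $\ell^2$, shows that all observations coincide with probability at most $6\sqrt{v_n}$.

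We now return to (1), with no divergence bound. If $D$ denotes differentiation, the predictor equals $\langle b,X\rangle_E$ with $b=\beta+D^*\gamma$. As $(\beta,\gamma)$ ranges over $\|\beta\|_E+\|\gamma\|_F\le1$, the function $b$ ranges over the unit ball of $E$. For a $1$-Lipschitz loss $g:\mathbb R\to\mathbb R$, put
$$g_b(x,y)=g(y-\langle b,x\rangle_E)-g(y).$$
Let $\mathcal R_n(g)$ be the minimax value of $\mathbb E\sup_{\|b\|_E\le1}|\hat T(b)-Pg_b|$, over all laws $P$ with $\|X\|_E\le1$ and all fields in $\mathcal M_1(P)$. With independent data, the empirical risk has error $O(N^{-1/2})$ for every such $g$, by the contraction inequality.

**Theorem 3.3.** *Let $A(t)\asymp t^{-\theta}$, $\theta>0$.*

(i) *$\mathcal R_n(g)=O(n^{-c})$ for some $c>0$ if and only if $g$ extends holomorphically, with bounded derivative, to a strip $|\operatorname{Im}z|<a$. In that case the empirical risk has a polynomial rate.*

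(ii) *For $g(u)=|u|$ and large $n$,*
$$c(\log n)^{-2}\le\mathcal R_n(g)\le C(\log n)^{-1}.$$
*If the eigenvalues of $\mathbb E(X\otimes X)$ are also required to satisfy $\lambda_j\le q^j$, with $0<q<1$, the minimax risk is still at least $\exp(-C\sqrt{\log n})$.*

Thus $\log\cosh u$ and $\log(1+u^2)$ keep a polynomial rate. The absolute, quantile and Huber losses do not, however large $\theta$ is. This concerns the whole risk function, not its minimizer.

All our lower bounds are minimax, so the unfavourable fields depend on $n$. They are not claimed for conditions that also control arbitrarily large groups of sites, such as those of [18].

## 4. Proofs

We write $\mathrm{TV}$ for total variation distance, $\mathrm I$ for mutual information, and $Z_1^s=(Z_1,\dots,Z_s)$. Pinsker's inequality reads $\mathrm{TV}^2\le\mathrm{KL}/2$. If $P=\mathbb EQ$ and $\phi$ takes values in an interval of length $t$, integration over level sets gives
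$$\mathbb E|Q\phi-P\phi|\le t\,\kappa(Q).\tag{5}$$

The first part of the next lemma is a form of the Dehling–Philipp inequality [7]. The second combines it with a divergence computation of the kind used in [9].

**Lemma 4.1.** *Let $Q$ be a random law with mean $P$. If $\Phi$ maps $\mathcal Z$ measurably into the unit ball of a separable Hilbert space, then $\mathbb E\|Q\Phi-P\Phi\|\le4\kappa(Q)$. For every private protocol with $m$ observations,*
$$\mathbb E\,\mathrm{TV}(\Pi_Q,\Pi_P)\le16\sqrt m\,\kappa(Q).$$

**Proof.** Grothendieck's inequality [15] states that, for vectors $x_i,y_j$ in the unit ball of a real Hilbert space, $\sum c_{ij}\langle x_i,y_j\rangle$ is at most twice the maximum of $\sum c_{ij}s_it_j$ over signs $s_i,t_j$.

Let $\Phi=x_i$ on a finite partition $(B_i)$ of $\mathcal Z$, and let $\xi=y_j$ on a finite partition $(G_j)$ of the probability space. Take $c_{ij}=\mathbb E[(Q-P)(B_i)1_{G_j}]$. By (5), the maximum over signs is at most $2\kappa(Q)$. Thus $\mathbb E\langle Q\Phi-P\Phi,\xi\rangle\le4\kappa(Q)$, and approximation by simple functions gives the first claim.

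For a transcript $w$, let $h_t(z,w)$ be the density at $w_t$ of $\Lambda_t(\cdot\mid z,w_0,\dots,w_{t-1})$ with respect to its $P$-average in $z$. Choose it jointly measurable, with values in $[1/3,3]$. Put $x_t(w)=\int h_t(z,w)Q(dz)$. Then $d\Pi_Q/d\Pi_P=\prod_tx_t$ and $\Pi_Px_t=1$. Since $x-1-\log x\le(x-1)^2/x$,
$$\mathrm{KL}(\Pi_P\|\Pi_Q)\le3\sum_t\Pi_P(x_t-1)^2=3\|Q\Phi-P\Phi\|^2,$$
where $\Phi(z)=(h_t(z,\cdot))_{t\le m}\in L^2(\Pi_P)^m$ has norm at most $3\sqrt m$. Pinsker's inequality and the first claim conclude, as $12\sqrt{3/2}<16$. □

For a random law $Q$ with mean $P$, put
$$\kappa_r(Q)=\sup\mathbb E|(Q_1\otimes\dots\otimes Q_r)(B)-P^{\otimes r}(B)|,$$
the supremum running over sets $B$ and all couplings of $r$ copies of $Q$. Thus $\kappa_1=\kappa$.

**Lemma 4.2.** *If $\kappa_r(Q)\le a_n$, there is a field in $\mathcal M_r(P)$ whose law on $\mathcal I_n$ is at least $\frac12\mathbb EQ^{\otimes N}$.*

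**Proof.** Put $\ell=4dn$. Attach to each $\mathbf c\in\mathbb Z^d$ a uniform label in $[0,1]$ and a copy $Q_{\mathbf c}$ of $Q$, all independent. Let $\mathbf c(\mathbf i)$ carry the largest label in the window $\mathbf i+\{0,\dots,\ell-1\}^d$. Given these objects, draw the $Z_{\mathbf i}$ independently from $Q_{\mathbf c(\mathbf i)}$.

This field is stationary with marginal $P$, and sets of sites at distance at least $\ell$ are independent. Given the labels, the $Q_{\mathbf c}$ and all other sites, any $r$ sites have law $\bigotimes Q_{\mathbf c(\mathbf i)}$. Hence $\alpha_{r,\infty}(t)\le\kappa_r(Q)\le A(t)$ for $1\le t<\ell$.

The map $\mathbf c(\cdot)$ is constant on $\mathcal I_n$ when the largest label in the union of the corresponding windows lies in their intersection. This event has probability
$$\Big(\frac{\ell-n+1}{\ell+n-1}\Big)^d\ge\Big(1-\frac1{2d}\Big)^d\ge\frac12,$$
and conditionally on it the sample has law $\mathbb EQ^{\otimes N}$. □

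From now on, $\hat\delta$ is a spatial rule with maximal risk $\varepsilon$, and $\hat\delta_Q$ is its value on $N$ conditionally independent draws from $Q$. Independent fields are admissible and losses are nonnegative. With Lemma 4.2, this gives
$$\mathbb EL(Q,\hat\delta_Q)\le\varepsilon\quad\text{if }Q\in\mathcal P\text{ a.s.},\tag{6}$$
$$\mathbb EL(P,\hat\delta_Q)\le2\varepsilon\quad\text{if }P=\mathbb EQ\in\mathcal P\text{ and }\kappa_r(Q)\le a_n.\tag{7}$$

The next lemma uses private questions to make $\kappa$ small. It is a Bayesian counterpart of the multiplicative weights argument in [10]. Call a protocol *binary* if each message is a bit whose conditional probability lies in $[1/4,3/4]$.

**Lemma 4.3.** *Suppose $\mathrm{KL}(P\|\nu)\le K$ on $\mathcal P$. Fix a finite prior and $s,m\ge1$. Let $Z_1,Z_2,\dots$ be auxiliary draws from $\mathbf P$, not used by the protocol. There is a binary protocol with at most $m$ observations, and transcript $\tau$, such that $Q_j=\mathbb E[\mathbf P\mid\tau,Z_1^j]$ satisfies*
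$$\mathbb E\,\kappa^\tau(Q_j)^2\le4sK/m,\qquad j\le s.$$
*Here $\kappa^\tau$ is computed conditionally on $\tau$. For $s=1$, we also have $\mathbb E\,\kappa^\tau(\mathbf P)^4\le K/m$.*

**Proof.** Given the current transcript $\tau_t$, define $Q_s$ from it and put $\Delta_t=\sup_B\operatorname{Var}(Q_s(B)\mid\tau_t)$. Choose $B$ attaining at least $\Delta_t/2$. From the next observation $z$, send $1$ with probability $1/4+1_B(z)/2$.

Given $(\tau_t,Z_1^s)$, this bit has mean $1/4+Q_s(B)/2$. Pinsker's inequality gives $\mathrm I(W_{t+1};Z_1^s\mid\tau_t)\ge\mathbb E\Delta_t/4$. By the chain rule and data processing,
$$\tfrac14\sum_{t<m}\mathbb E\Delta_t\le\mathrm I(\tau_m;Z_1^s)\le\mathrm I(\mathbf P;Z_1^s)\le sK.$$
Stop at a deterministic $t$ with $\mathbb E\Delta_t\le4sK/m$. Jensen's inequality gives the first claim. For $s=1$,
$$\operatorname{Var}(\mathbf P(B)\mid\tau)=\operatorname{Cov}(1_B(Z_1),Q_1(B)\mid\tau)\le\tfrac12\Delta_t^{1/2},$$
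so $\kappa^\tau(\mathbf P)^4\le\Delta_t/4$. □

**Lemma 4.4.** *Suppose $\nu$ dominates $\mathcal P$. If every finite prior admits a binary protocol with at most $m$ observations and Bayes risk at most $c$, then $R^{\rm pr}(m)\le c$.*

**Proof.** Given its seed, a binary protocol assigns a $[1/4,3/4]$-valued element of $L^\infty(\nu)$ to each binary word of length less than $m$, and a decision to each word of length $m$. With the weak-* topology, these assignments form a compact metrizable space, on which the risk at each $P$ is continuous.

For each finite subset of $\mathcal P$, the minimax theorem gives a law on this space with all the corresponding risks at most $c$. These laws form closed sets with the finite intersection property. Draw the seed from a law common to all of them. □

The last lemma is the de Finetti argument of [1]. We repeat it because we need to identify the mixing law.

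**Lemma 4.5.** *Let $Z_1^{s+k}$ be exchangeable given $\tau$, with $\mathrm I(Z_1;Z_2^{s+k}\mid\tau)\le K$. Let $Q_j$ be the law of $Z_{j+1}$ given $(\tau,Z_1^j)$. For some $j<s$, the law of $Z_{j+1}^{j+k}$ given $(\tau,Z_1^j)$ is within $\frac k2\sqrt{K/s}$ of $Q_j^{\otimes k}$ in expected total variation.*

**Proof.** Put $b_j=\mathrm I(Z_{j+1};Z_1^j\mid\tau)\in[0,K]$. By exchangeability and the chain rule, the expected relative entropy of the two laws is $\sum_{i<k}(b_{j+i}-b_j)$. Its sum over $0\le j<s$ is at most $k^2K/2$. Take the smallest term and apply Pinsker's inequality. □

**Proof of Theorem 3.1 (i) and Corollary 3.2.** Let $P_n$ be the empirical law of the sample. Summing covariances gives $\operatorname{Var}P_n(B)\le v_n$, so $\kappa(P_n)\le\sqrt{v_n}$.

Run the protocol on $m$ draws with replacement from the sample. Given the entire field, its transcript has law $\Pi_{P_n}$. By Lemma 4.1, the pair formed by the field and the transcript is within $16\sqrt{mv_n}$, in total variation, of an independent pair whose transcript has law $\Pi_P$. Both statements follow. □

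**Proof of Theorem 3.1 (ii)–(iv).** Assumption 3.2 implies $\mathrm{KL}(P\|\nu)\le\log M$, so Lemmas 4.3 and 4.4 apply in all cases. Fix a finite prior, run Lemma 4.3 with $s=1$, and put $\bar P=\mathbb E[\mathbf P\mid\tau]$. It suffices to bound the Bayes risk and then let $\varepsilon$ decrease to the spatial minimax risk.

The event $\kappa^\tau(\mathbf P)>a_n$ has probability at most $K/(ma_n^4)$. In (ii) and (iii), we condition on a transcript outside this event.

(ii) By convexity, $\bar P\in\mathcal P$. Apply (6) and (7) with $Q=\mathbf P$. The triangle inequality shows that the decision $T(\bar P)$ has posterior risk at most $3\varepsilon$.

(iii) Let $S$ be the average of $q$ independent draws from the posterior, and put $V_q=\mathbb EV(S)$. A minimizer of $\bar Pf_\delta$ has posterior risk $V(\bar P)-V_1$.

Let $S'$ be an independent copy of $S$, and set
$$Q=\tfrac12(S+S'),\qquad U=\tfrac12(S+\bar P),\qquad U'=\tfrac12(S'+\bar P).$$
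These laws belong to $\mathcal P$, and $\kappa(S)\le a_n$. By (6) and (7),
$$2\mathbb EV(U)\le\mathbb E(S+\bar P)f_{\hat\delta_S}\le V_q+V(\bar P)+3\varepsilon.$$
Given $S$, the law $Q$ has mean $U$ and coefficient $\kappa$ at most $a_n$. The same holds with $S'$ and $U'$. Since $Q+\bar P=U+U'$, two conditional applications of (7) give
$$V_{2q}+V(\bar P)\le\mathbb E(U+U')f_{\hat\delta_Q}\le2\mathbb EV(U)+4\varepsilon.$$
Hence $V_{2q}\le V_q+7\varepsilon$, and $V_{2^j}\le V_1+7j\varepsilon$.

Now let $\tilde\delta$ be a rule with maximal risk $\varepsilon'$ for $k$ independent observations. Apply it to draws from $S$, each generated by first selecting one of the $q$ components. A given component is never selected with probability at least $1-k/q$, and conditionally on this event it is independent of $\tilde\delta$. Therefore
$$V_q+\varepsilon'\ge\mathbb E\,Sf_{\tilde\delta}\ge V(\bar P)-k/q.$$
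Taking $q=2^j$ gives $V(\bar P)-V_1\le7j\varepsilon+\varepsilon'+k2^{-j}$.

(iv) Here $\bar P$ may lie outside $\mathcal P$. We construct a random law that can be attributed to either of two posterior draws.

Condition on $\tau$, let $\mu$ be the posterior, and put $h_P=dP/d\bar P$. If $P\sim\mu$ and $Z\sim P$, then
$$\mathbb P(h_P(Z)>t)\le2\sqrt{M/t}.\tag{8}$$
Indeed, this event requires $dP/d\nu>\sqrt{Mt}$ or $d\bar P/d\nu<\sqrt{M/t}$ at $Z$, and each has probability at most $\sqrt{M/t}$.

Draw $Z\sim\bar P$, and then $P,P'$ independently from the posterior updated by $Z$. The pair has law $w\,\mu\otimes\mu$, where $w=\int h_Ph_{P'}d\bar P$. The law of $Z$ given the pair is
$$Q=w^{-1}h_Ph_{P'}\bar P.$$
It is symmetric in the pair, and $\mathbb E[Q\mid P]=P$. Given $P$,
$$\kappa(Q)=\sup_B\sum_{P'}\mu(P')\,\big|(P'-\bar P)[(1_B-P(B))h_P]\big|.$$
Split $h_P$ according to whether it exceeds $t$, and use (5). This gives
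$$\kappa(Q)\le e_P:=t\,\kappa^\tau(\mathbf P)+2P(h_P>t).$$
Since $w-1=(P'-\bar P)h_P$, the same argument gives $\sum_{P'}\mu(P')|w-1|\le e_P$. Take $t=m^{1/6}$ and average over $P$ and $\tau$. By (8) and Lemma 4.3,
$$\mathbb Ee_P\le5\sqrt M\,m^{-1/12}.\tag{9}$$

We pass to $r$ sites by truncating densities; an analogous reduction for statistical queries appears in [11]. Write
$$\bigotimes_{i\le r}Q_i-P^{\otimes r}=\sum_{i\le r}Q_1\otimes\dots\otimes Q_{i-1}\otimes(Q_i-P)\otimes P^{\otimes(r-i)}.$$
In each term, discard the region where one of the first $i-1$ densities with respect to $P$ exceeds $u\ge1$. On the rest, apply (2) to the sections of $B$. Thus, given $P$,
$$\kappa_r(Q)\le ru^{r-1}\kappa(Q)+r^2\,\mathbb EQ(dQ/dP>u).\tag{10}$$
Since $dQ/dP=h_{P'}/w$, the last expectation, averaged over $P$, is at most
$$\mathbb P(h_{P'}(Z)>\sqrt u)+\mathbb P(w<u^{-1/2})\le3\sqrt M\,u^{-1/4}.$$
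With $u=m^{1/(12r)}$, (9) and (10) bound the mean of $\kappa_r(Q)$ over $P$ and $\tau$ by $\zeta=8r^2\sqrt M\,m^{-1/(48r)}$.

By (7) and Markov's inequality, $\mathbb E\rho(\hat\delta_Q,T(P))\le2\varepsilon+\zeta/a_n$. By symmetry,
$$\mathbb E\rho(T(P),T(P'))\le4\varepsilon+2\zeta/a_n.$$
Replacing $w\,\mu\otimes\mu$ by $\mu\otimes\mu$ adds at most $\mathbb Ee_P/2$. The resulting expectation is the Bayes risk of applying $T$ to a posterior draw, which proves (iv). □

**Proof of Corollary 3.1.** For (c) ⇒ (b), note that $v_n$ decays polynomially and take $m=\lceil v_n^{-1/2}\rceil$ in (i). Clearly (b) ⇒ (a). For (a) ⇒ (c), take $m$ equal to a large fixed power of $n$ in (ii)–(iv), with $k=N$ and $j=\lceil2\log_2N\rceil$, and use that $R^{\rm pr}$ is nonincreasing.

A protocol run on draws from $\mathbb E\mathbf P$ gives a decision independent of $\mathbf P$. So Lemma 4.1 yields, for any problem,
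$$\min_\delta\mathbb EL(\mathbf P,\delta)\le R^{\rm pr}(m)+16\sqrt m\,\kappa(\mathbf P).\tag{11}$$
Optimizing in $m$ proves (c) ⇒ (d). Conversely, assume (d), with $c\le1$ without loss of generality. Applying it to the posterior in Lemma 4.3, and using Lemma 4.4, gives $R^{\rm pr}(m)\le C(K/m)^{c/4}$.

For consistency, $A\to0$ implies $v_n\to0$, so (i) gives one direction. For the other, let $m,n,j,k$ tend to infinity, in this order, in (ii)–(iv). The assertion on $r$ follows from (iv) and $R_r^{\rm sp}\le R_1^{\rm sp}$. □

**Proof of Theorem 3.2.** Let $\tilde\delta$ have maximal risk $\varepsilon'$ for $k$ independent observations, and put $\eta=\frac k2\sqrt{K/s}$. In the situation of Lemma 4.5,
$$\mathbb E\rho\big(\tilde\delta(Z_{j+1}^{j+k}),T(Q_j)\big)\le\varepsilon'+\eta.\tag{12}$$

For (3), run Lemma 4.3 with this $s$, and apply Lemma 4.5 to its auxiliary draws. These are independent given $\mathbf P$, so (12) gives $\mathbb E\rho(T(\mathbf P),T(Q_j))\le2\varepsilon'+\eta$. Given $\tau$, the mean of $Q_j$ is $\bar P$. Hence (6), (7) and Markov's inequality give
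$$\mathbb E\rho(T(Q_j),T(\bar P))\le3\varepsilon+\frac{4sK}{ma_n^2}.$$
Output $T(\bar P)$ and use Lemma 4.4.

For (4), choose $s+k$ sites of $\mathcal I_n$ at mutual distance at least $\ell$, and list their observations in uniformly random order. Apply Lemma 4.5 with trivial $\tau$. By exchangeability, $\tilde\delta(Z_1^k)$ has the same law as the estimator in (12). Conditioning on the order and using Jensen's inequality gives $\kappa(Q_j)\le2A(\ell)$.

For a private protocol with maximal risk $\varepsilon''$, the triangle inequality gives
$$\rho(T(Q_j),T(P))\le2\varepsilon''+\mathrm{TV}(\Pi_{Q_j},\Pi_P).$$
Together with (12) and Lemma 4.1, this proves (4). □

**Proof of Theorem 3.3.** Let $e_k$ be the supremum over $y$ of the best uniform error in approximating $u\mapsto g(y-u)-g(y)$ on $[-1,1]$ by polynomials of degree at most $k$. Jackson's theorem gives $e_k\le C/k$. Bernstein's theorem states that a bounded family on $[-1,1]$ has uniformly geometric approximation errors exactly when it extends holomorphically, with a common bound, to a common ellipse with foci $\pm1$ (see [8] for both). By Cauchy's estimates, the strip condition is therefore equivalent to geometric decay of $e_k$.

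*Upper bounds.* The best approximant $\sum_{j\le k}c_j(y)u^j$ depends continuously on $y$ and is bounded by $2$. Expanding it in Chebyshev polynomials gives $\sum_j|c_j(y)|\le6\cdot3^k$. At $u=\langle b,x\rangle_E$, it is the inner product of $(c_j(y)x^{\otimes j})_{j\le k}$ and $(b^{\otimes j})_{j\le k}$. By Lemma 4.1,
$$\mathbb E\sup_b|P_ng_b-Pg_b|\le2e_k+24\sqrt{k+1}\,3^k\sqrt{v_n}.$$
Taking $k=\lfloor c\log n\rfloor$ with $c$ small gives both upper bounds.

*Construction.* We hide a periodic function of a random projection, a device known from hardness results in learning [16]. Fix $J\ge1$, $0<\sigma\le1$, $y_0\in\mathbb R$, and orthonormal $\varphi_1,\dots,\varphi_J$ in $E$. Let $U,U'$ be independent and uniform on $[-1,1]^J$, and put
$$X=\sigma J^{-1/2}\sum_jU_j\varphi_j,\qquad b=J^{-1/2}\sum_jU'_j\varphi_j.$$
Let $Y-y_0$ be independent of both, with a fixed smooth even density $\psi$, supported in $[-3,3]$ and equal to a positive constant on $[-2,2]$. Let $P$ be the law of $(X,Y)$. For $\xi\ne0$, define
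$$h_b(x,y)=\cos\big(\xi(y-\langle b,x\rangle_E)+\omega\big),\qquad\eta=\Big(\frac{\pi J}{2\sigma|\xi|}\Big)^{J/2}.$$

If $|\phi|\le1$, integrating out $Y$ bounds $|P(h_b\phi)|$ by $|\mathbb E[a(U)e^{-i\lambda U\cdot U'}\mid U']|$, with $|a|\le1$ and $\lambda=\sigma\xi/J$. By Plancherel's identity, the second moment of this quantity is at most $(\pi/(2|\lambda|))^J$. Hence
$$\mathbb E_b|P(h_b\phi)|\le\eta.\tag{13}$$
With an independent random sign, set $Q=\big(1\pm\frac12(h_b-Ph_b)\big)P$. Then $\mathbb EQ=P$, $Q\le2P$ and $\kappa(Q)\le\eta$.

Let $\chi$ be the density of $Y-\langle b,X\rangle_E$, and put $G=(g-g(y_0))\chi$. Choose the phase $\omega$ so that $\int\cos(\xi u+\omega)G(u)\,du=|\hat G(\xi)|$. Since $|g(Y)-g(y_0)|\le3$ and $|g_b|\le1$, (13) gives
$$\mathbb E|Qg_b-Pg_b|\ge\tfrac12\big|\mathbb E_b\operatorname{Cov}_P(h_b,g_b)\big|\ge\tfrac12|\hat G(\xi)|-2\eta.$$
Inequalities (6) and (7) hold for any nonnegative loss. If $\eta\le a_n$, they bound the left side by $3\mathcal R_n(g)$. Thus
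$$|\hat G(\xi)|\le6\mathcal R_n(g)+4\eta\qquad\text{whenever }\eta\le a_n.\tag{14}$$

*Necessity in (i).* Take $\sigma=1$ and $J=\lceil\log_2(1/a_n)\rceil$, with $n$ large. For all $|\xi|\ge2\pi J$, (14) gives $|\hat G(\xi)|\le\zeta:=6\mathcal R_n(g)+4\cdot2^{-J}$.

The $H^1$ norm of $G$ is bounded uniformly in $J$ and $y_0$. Hence $\|\hat G\|_1\le C$ and $\int_{|\xi|>t}|\hat G|\le Ct^{-1/2}$. Splitting at $t=\zeta^{-2/3}$ gives
$$\int_{|\xi|>2\pi J}|\hat G|\le C\zeta^{1/3}.$$

For $|u-y_0|\le1$, we have $\chi(u)=\psi(0)$. In the Fourier inversion formula for $G(u)$, drop the frequencies above $2\pi J$. For the others, replace $e^{i\xi(u-y_0)}$ by its Taylor polynomial of degree $40J-1$, whose error is at most $(2\pi e/40)^{40J}\le2^{-J}$. As $y_0$ is arbitrary,
$$e_{40J}\le C\big(\mathcal R_n(g)+2^{-J}\big)^{1/3}.$$
Since $J=\theta\log_2n+O(1)$ and $e_k$ is nonincreasing, a polynomial rate forces geometric decay of $e_k$.

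*Lower bounds in (ii).* Take $y_0=0$, so that $G(u)=|u|\chi(u)$. The function $\chi$ is constant near $0$, and its derivatives are bounded by those of $\psi$. Integration by parts gives $\xi^2|\hat G(\xi)|\ge2\psi(0)-C/|\xi|$. With the previous $\sigma$ and $J$, and $\xi=2\pi J$, (14) yields $\mathcal R_n(g)\ge c(\log n)^{-2}$.

For geometric eigenvalues, take
$$J=\big\lceil\sqrt{\log(1/a_n)}\,\big\rceil,\qquad\sigma=q^{J/2},\qquad\xi=\frac{\pi Je^{2J}}{2\sigma}.$$
Under $P$ and $Q$, the operator $\mathbb E(X\otimes X)$ has rank at most $J$ and norm at most $q^J$, so these laws are admissible. Now $\eta=e^{-J^2}\le a_n$, and (14) bounds the risk below by
$$c\xi^{-2}-e^{-J^2}\ge\exp(-C\sqrt{\log n})$$
for large $n$. □
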